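# How many levels of a hierarchical prediction does the distributionally-robust competitive ratio need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributionally-robust competitive ratio (DRCR) evaluates online algorithms that receive predictions with accuracy guarantees. Yoshinaga and Kawase (2026) extended it to hierarchical predictions, which are nested sets with increasing accuracies. We ask how much the optimal DRCR deteriorates when only $k$ levels of an arbitrarily long hierarchy are kept. Let $R$ be the competitive ratio without predictions, and let $k\ge\ln R$. We show that the relative loss is $O((1+\log R)/k)$ for every online covering problem and $O((\log R+\log 2k)/k)$ for every metrical task system. These rates are tight, and we also determine the order of the loss for smaller $k$. The upper bounds are attained by accuracy levels fixed before the predictions are seen. For unrestricted online problems, in contrast, deleting any one level can destroy the entire benefit of the hierarchy. Finally, we apply our results to the ski rental problem. Nested predictions that are individually useless can together remove exactly half of the gap between $R$ and $1$, and no more. If every $k$ of them are jointly useless, the largest removable fraction is $\Theta(1/k)$.

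## 1 Introduction

Competitive analysis judges an online algorithm by its worst instance. Algorithms with predictions [PSK18, LV21] try to do better by using forecasts about the input. How far a forecast should be trusted depends on its accuracy, and Sun et al. [SHC+24] made this part of the model. Their prediction is a pair $(\Theta,\delta)$, which asserts that the instance lies in the *consistent set* $\Theta$ with probability at least $1-\delta$.

Yoshinaga and Kawase [YK26] considered several predictions at once. Let $\mathcal I$ be the instance set of a minimization problem. A *hierarchical prediction profile* is a list $(\Theta_i,\delta_i)_{i\in[n]}$ with
$$\emptyset\ne\Theta_1\subseteq\dots\subseteq\Theta_n\subseteq\mathcal I\quad\text{and}\quad 1\ge\delta_1\ge\dots\ge\delta_n\ge0.$$
For an algorithm $A$, let $\rho_A(I)=\mathrm{ALG}(I)/\mathrm{OPT}(I)$ be its expected cost on $I$ divided by the offline optimum.

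**Definition 1** ([SHC+24, YK26]). $\mathrm{DRCR}(A)$ is the supremum of $\mathbb E_{I\sim d}[\rho_A(I)]$ over all distributions $d$ with $d(\Theta_i)\ge1-\delta_i$ for every $i\in[n]$.

Put $\Theta_{n+1}=\mathcal I$, $\delta_0=1$, $\delta_{n+1}=0$, and $p_i=\delta_{i-1}-\delta_i$. The *consistencies* of $A$ are $c_i(A)=\sup_{I\in\Theta_i}\rho_A(I)$, and its *robustness* is $r(A)=c_{n+1}(A)$.

**Theorem 1** ([YK26, Theorem 3]). For every hierarchical profile, $\mathrm{DRCR}(A)=\sum_{i=1}^{n+1}p_i\,c_i(A)$.

Yoshinaga and Kawase used this formula to study how accurate the predictions must be. Our objective is to determine how *many* of them there must be. A forecaster can often produce a set for every confidence level, but each reported level is a guarantee that has to be validated. We therefore ask whether a few levels always carry almost all the value of the hierarchy.

Theorem 1 does not settle this question. The consistencies can be unbounded, so a level with tiny $p_i$ may still matter. Moreover, levels can reinforce each other. For example, ski rental with purchase cost $2$ has competitive ratio $4/3$. Consider the predictions "at most two days, with probability $2/3$" and "at most three days, with probability $1$". Either one alone leaves the optimal DRCR at $4/3$, whereas together they reduce it to $7/6$ (see Section 4).

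### 1.1 Our results

For $K\subseteq[n]$, let $V(K)$ be the optimal DRCR when only the predictions indexed by $K$ are given. Write $V=V([n])$. The value $R=V(\emptyset)$ is the classical competitive ratio. We define the *price of pruning* of a problem by
$$\Lambda_k=\sup\ \min_{|K|\le k}\frac{V(K)}{V}\qquad(k\ge1),$$
where the supremum is over hierarchical profiles of every length. Let $H_k$ be the $k$th harmonic number, and put
$$\theta=R^{1/(k+1)},\qquad Q_k(R)=\frac{\theta-1}{2+\min\{k,\ln\theta\}}.$$
Thus $Q_k(R)=\Theta((\ln R)/k)$ when $k\ge\ln R$.

In Section 3, we prove the following bounds, in which all hidden constants are absolute.

| Class | Upper bound on $\Lambda_k-1$ | Lower bound on $\Lambda_k-1$ |
|---|---|---|
| Covering problems | $O(Q_k(R)+1/k)$ | $Q_k(R)$ for every problem with fees |
| Metrical task systems | $O(Q_k(R)+H_k/k)$ | $Q_k(R)$ for every problem with fees; $H_k/(24k)$ for a problem with $R\le11$ |
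| All online problems | $R-1$ (trivial) | arbitrarily close to $R-1$ for some problems |

A *fee* is an unavoidable cost charged at the end of the input. The upper bounds use accuracy levels that depend only on $k$, $R$, and the class. Up to constant factors, such preset levels are therefore as good in the worst case as levels chosen with full knowledge of the profile. The main step is to show that optimality forces the consistencies of an algorithm to have a light tail.

Call a set $K$ of predictions *useless* if $V(K)=R$. We also obtain a local-to-global theorem. If every $k$ predictions are useless, then $R/V\le1+O(1/k)$ for covering problems and $R/V\le1+O(H_k/k)$ for metrical task systems, regardless of $R$.

In Section 4, we show that the $1/k$ rate of this theorem is tight for ski rental, and we solve the case $k=1$ exactly for every purchase cost.

### 1.2 Related work

The closest work is [YK26]. It proves Theorem 1 and the concavity of the optimal DRCR. For ski rental, it gives a linear system describing the accuracies at which the optimal DRCR is at least a target value, and an LP for the *critical accuracy* at which a single interval stops being useless. It does not compare a profile with its subprofiles, and we know of no earlier bound on $\Lambda_k$.

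The DRCR is an instance of the diffuse adversary model [KP00]. Nested confidence sets are standard in distributionally robust optimization [WKS14], and Guillaume et al. [GKZ22] work with finite discretizations of such families. Wang and Dobriban [WD26] optimize decisions against one prediction set. Megow et al. [MSV26] relate approximability to the amount of distributional information in a search problem. Ski rental with a full predicted distribution is studied in [CD26, KF26]. Complementarity between sources of information is a classical topic in economics [BHK13].

Our upper bounds combine two online algorithms, a technique that goes back to [FRR90] and was applied to metrical task systems with predictions in [ACE+20]. For covering problems we use the threshold rule of Mahdian et al. [MNS12]. For metrical task systems, Christianson et al. [CSW23] showed how to be $(1+\varepsilon)$-competitive against one algorithm and $2^{O(1/\varepsilon)}$-competitive against another, and proved this trade-off optimal. Our randomized switching is in the spirit of theirs. However, the trade-off alone bounds the overhead at robustness $e^j$ by $O(1/j)$, which is not summable. We need, and prove, that the overheads are summable on each instance. Randomly shifted geometric grids, used in Lemma 4(b), are a standard device [KRT96].

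## 2 Preliminaries

In this section, we fix conventions and define the two problem classes. Algorithms may be randomized, the adversary is oblivious, and competitive ratios have no additive constant. We assume $0<\mathrm{OPT}(I)<\infty$ and $R<\infty$. Distributions on instances are discrete. We write $x_+=\max\{x,0\}$ and set $0\cdot\infty=0$.

For $K\subseteq[n]$, let $\nu(i)$ be the least element of $K\cup\{n+1\}$ that is at least $i$. Theorem 1, applied to the subprofile indexed by $K$, gives
$$V(K)=\inf_A\sum_{i=1}^{n+1}p_i\,c_{\nu(i)}(A).\tag{1}$$

**Definition 2** (Covering problem). The finite subsets of a ground set have a monotone subadditive cost, which is $0$ on the empty set. Each request is an upward-closed family of subsets. The algorithm maintains a set that can only grow and must belong to the current family. It pays the cost of its final set.

Examples include ski rental, parking permits, set cover, Steiner forest, and facility location.

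**Definition 3** (Metrical task system, MTS [BLS92]). The algorithm starts at a given point of a metric space. Each request assigns a cost in $[0,\infty]$ to every point. After seeing it, the algorithm moves to a point of finite cost, and pays this cost plus the distance moved.

In both classes, $\mathcal I$ may be any set of finite request sequences. We treat the classes together through the weights
$$\omega_j=\begin{cases}e^{j/2}&\text{for a covering problem},\\ 1&\text{for an MTS}\end{cases}\qquad(j\ge0).$$
We also put $\Omega_j=\omega_0+\dots+\omega_j$ and $L_j=22e^jR$.

The version of a problem *with fees* has instances $(I,f)$ with $f\ge0$. The fee $f$ is revealed after the last request and is added to the cost of every solution. This does not change $R$. It also preserves both classes, since a fee is a request for one new element in a covering problem and a constant request in an MTS.

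## 3 Structures of pruned profiles

In this section, we first show that near-optimal algorithms have light tails. We then use this property to choose the accuracy levels, and finally prove that the resulting bounds are tight.

### 3.1 Light tails of near-optimal algorithms

The key tool is the following way of making an algorithm robust at every scale.

**Lemma 1.** Consider a covering problem or an MTS. For any algorithms $A$ and $A^\circ$, there are algorithms $A_0,A_1,\dots$ such that, on every instance,
$$\rho_{A_j}\le11e^j\rho_{A^\circ}\quad(j\ge0),\qquad\text{and}\qquad\sum_{j\ge0}\omega_j(\rho_{A_j}-\rho_A)_+\le4\rho_A\quad\text{if }\rho_A<\infty.$$

*Proof.* Fix the instance and the random choices of $A$ and $A^\circ$. Let $a_t$ and $b_t$ be their respective costs after $t$ requests, and let $a$ and $b$ be their final costs. For $T\ge1$, let $S_T$ be the algorithm that follows $A$ at step $t$ if $a_t\le Tb_t$, and follows $A^\circ$ otherwise.

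*Covering problems.* Here, following an algorithm means adding its current set to our own. The final set of $S_T$ is the union of the sets that $A$ and $A^\circ$ held when they were last followed. Its cost is therefore at most
$$\min\{a,Tb\}+\min\{b,a/T\}.$$
Take $A_j=S_{e^j}$. Its cost is at most $(e^j+1)b$ and at most $a+e^{-j}a$. Since $\sum_je^{-j/2}<4$, taking expectations proves both claims.

*Metrical task systems.* Here, following an algorithm means moving to its current point. Divide time into maximal phases in which the same algorithm is followed. By the triangle inequality, we may route every switch through the starting point. Each phase then costs at most the cumulative cost of the followed algorithm at the end of that phase. The return to the start, which the last phase does not need, costs at most the same amount. Hence
$$\mathrm{cost}(S_T)\le\min\{a,Tb\}+o(T),\qquad o(T)=2\sum_{t\in P(T)}a_{t-1}+2\sum_{t\in P^\circ(T)}b_{t-1},\tag{2}$$
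where $P(T)$ is the set of steps that switch from $A$ to $A^\circ$, and $P^\circ(T)$ is the set of steps that switch back.

We claim that, for every $T_1>1$,
$$\int_1^{T_1}o(T)\,\frac{dT}{T}\le2\min\{a,T_1b\}+2\min\{a,b\}.\tag{3}$$
Suppose that $t\in P(T)$, $T\le T_1$, and $a_{t-1}>0$. Then $v=Tb_{t-1}$ lies in $[a_{t-1},a_t)\cap[0,T_1b]$. Since $a_{t-1}\,dT/T=(a_{t-1}/v)\,dv\le dv$, step $t$ contributes at most twice the length of this interval. These intervals are disjoint, which gives the first term of (3).

Similarly, if $t\in P^\circ(T)$, then $v=a_{t-1}/T$ lies in $(b_{t-1},b_t]\cap[0,a]$, and $b_{t-1}\,dT/T\le|dv|$. This gives the second term.

Let $A_j$ run $S_T$ with $\ln T$ uniform on $[j,j+1]$. By (2) and (3) with $T_1=e^{j+1}$, its expected cost is at most $3e^{j+1}b+2b\le11e^jb$. Its expected cost is also at most
$$a+\int_{e^j}^{e^{j+1}}o(T)\,\frac{dT}{T},$$
and by (3) these integrals sum over $j$ to at most $4a$. Taking expectations over the choices of $A$ and $A^\circ$ completes the proof. ∎

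Now fix a profile and an algorithm $A$ with $\mu=\mathrm{DRCR}(A)<\infty$. Define the tail of its consistencies by
$$F(x)=\sum_{i:\,c_i(A)>x}p_i.$$
By Theorem 1, $\int_0^\infty F(x)\,dx=\mu$. If this tail were heavy, making $A$ more robust would improve its DRCR. The next lemma quantifies this.

**Lemma 2.** For every integer $J\ge0$, there is an algorithm $\bar A$ with $\rho_{\bar A}\le(1+4/\Omega_J)\min\{\rho_A,L_J\}$ on every instance. Moreover,
$$\sum_{j=0}^J\omega_j\int_{L_j}^\infty F(x)\,dx\le4\mu+\Omega_J(\mu-V).\tag{4}$$

*Proof.* Apply Lemma 1 with an algorithm $A^\circ$ of robustness at most $2R$, so that $\rho_{A_j}\le L_j$. Let $\bar A$ run $A_j$ with probability $\omega_j/\Omega_J$ for $0\le j\le J$. Since
$$\rho_{A_j}\le\min\{\rho_A,L_j\}+(\rho_{A_j}-\rho_A)_+,$$
we have $\rho_{\bar A}\le\psi(\rho_A)$, where
$$\psi(z)=\frac1{\Omega_J}\Big(4z+\sum_{j=0}^J\omega_j\min\{z,L_j\}\Big).$$
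Together with $\rho_{\bar A}\le L_J$, this proves the first claim.

The function $\psi$ is nondecreasing, so $c_i(\bar A)\le\psi(c_i(A))$. Theorem 1 then yields
$$V\le\sum_ip_i\,\psi(c_i(A))=\mu+\frac1{\Omega_J}\Big(4\mu-\sum_{j=0}^J\omega_j\int_{L_j}^\infty F(x)\,dx\Big),$$
which is (4). ∎

### 3.2 Pruning to preset accuracy levels

For $\alpha\in(0,1]$, let $i(\alpha)=\min\{i\in[n+1]:\delta_i\le\alpha\}$. This indexes the smallest consistent set with accuracy at least $1-\alpha$. A finite set $G\subset(0,1]$ selects the predictions
$$K_G=\{i(\alpha):\alpha\in G\}\cap[n].$$
For $y\in[0,1]$, let $\lceil y\rceil_G$ be the least element of $G\cup\{1\}$ that is at least $y$. Pruning to $K_G$ costs no more than rounding the tail $F$ up to $G$.

**Lemma 3.** For every integer $J\ge0$,
$$V(K_G)\le\Big(1+\frac4{\Omega_J}\Big)\int_0^{L_J}\lceil F(x)\rceil_G\,dx.$$

*Proof.* Write $c_i=c_i(A)$. Using $\bar A$ in (1) gives
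$$V(K_G)\le\Big(1+\frac4{\Omega_J}\Big)\int_0^{L_J}\sum_{i:\,c_{\nu(i)}>x}p_i\ dx.$$
Fix $x$ and put $\alpha=\lceil F(x)\rceil_G$. We show that the inner sum is at most $\alpha$, and we may assume $\alpha<1$.

Let $\ell$ be the number of indices $i$ with $c_i\le x$. Then $\delta_\ell=F(x)\le\alpha$, so $1\le i(\alpha)\le\ell$. Every $i\le i(\alpha)$ has $\nu(i)\le i(\alpha)$, and hence $c_{\nu(i)}\le x$. The inner sum is thus at most $\delta_{i(\alpha)}\le\alpha$. ∎

We next construct two sets $G$, one suited to large $k$ and one to small $k$. Put
$$m=\lceil k/2\rceil,\qquad s=\begin{cases}\max\{1,\lfloor k/12\rfloor\}&\text{for a covering problem},\\ \max\{1,\lfloor k/(4H_k)\rfloor\}&\text{for an MTS}.\end{cases}$$

**Lemma 4.** Let $M>1$. The following sets have at most $k$ elements and depend only on $M$, $k$, and the class. Their guarantees hold for every profile with $R/V\le M$.

(a) There is a set $G$ with $V(K_G)\le(1+4/s)(M^{1/m}+120/s)\,V$.

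(b) Put $\lambda=M^{1/(k+1)}$ and $h=\min\{k,\ln\lambda\}$. There is a random set $G$ with $\mathbb E[V(K_G)]\le150\lambda V/h$.

*Proof.* (a) Let $J$ be the least index with $\Omega_J\ge s$, and put $\beta_j=e^{-2j}/M$. The set $G$ consists of:

- the points $M^{-i/m}$ for $i\in[m]$;
- for each $0\le j<J$, the left endpoints of a division of $[\beta_{j+1},\beta_j]$ into $\lceil s/\Omega_j\rceil$ equal pieces.

If $s=1$, there are no points of the second kind. Otherwise, there are at most $2s\sum_{j<J}1/\Omega_j$ of them. This is at most $6s$ for a covering problem and at most $2sH_s$ for an MTS, so it is at most $k/2$ in both cases. Hence $|G|\le k$.

Consider $x\le L_J$. If $F(x)>\beta_0$, then $\lceil F(x)\rceil_G\le M^{1/m}F(x)$. Otherwise, let $j$ be the largest index in $\{0,\dots,J\}$ with $F(x)\le\beta_j$. The rounding error satisfies
$$\lceil F(x)\rceil_G-F(x)\le\beta_j\Omega_j/s.$$
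For $j<J$ this follows from the spacing of $G$, and for $j=J$ it follows from $\Omega_J\ge s$. We integrate this error over two ranges.

- The points with $x\le L_j$ contribute at most
$$\frac1s\sum_jL_j\beta_j\Omega_j\le\frac{22V}{s}\sum_je^{-j}\Omega_j\le\frac{22V}{s(1-e^{-1})(1-e^{-1/2})}\le\frac{90V}{s}.$$
- If $x>L_j$, then $j<J$. Thus $\beta_j<e^2F(x)$, and $\Omega_j\le\sum_{l\le J}\omega_l\mathbf 1[x>L_l]$. By (4), these points contribute at most $(e^2/s)(4\mu+\Omega_J(\mu-V))$.

The set $G$ does not depend on $A$, so we may let $\mu\to V$ in Lemma 3. Since $4e^2<30$, claim (a) follows.

(b) Put $\lambda'=\lambda e^{2h/k}\le e^2\lambda$. Draw $U$ uniformly from $[0,h]$, and let $\alpha_i=e^U(\lambda')^{-i}$ for $i\in\mathbb Z$. Take $G=\{\alpha_1,\dots,\alpha_k\}$. Then
$$\alpha_1\le1\le\alpha_0\qquad\text{and}\qquad\alpha_k\le\lambda^{-k}e^{-h}\le\frac{\lambda}{hM}.$$
For fixed $y\in(0,1]$, the least $\alpha_i$ that is at least $y$ equals $ye^D$, where $D=(U-\ln y)\bmod\ln\lambda'$. Since $h\le\ln\lambda'$, the variable $D$ has density at most $1/h$ on $[0,\ln\lambda')$. Hence $\mathbb E[e^D]\le\lambda'/h$. We also have $\lceil y\rceil_G\le ye^D+\alpha_k$ and $\lceil0\rceil_G=\alpha_k$. Therefore,
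$$\mathbb E\lceil y\rceil_G\le\frac\lambda h\Big(e^2y+\frac1M\Big)\qquad(0\le y\le1).$$
Lemma 3 with $J=0$ gives $\mathbb E[V(K_G)]\le5(\lambda/h)(e^2\mu+22V)$. Letting $\mu\to V$ proves (b). ∎

We can now prove the main upper bound.

**Theorem 2.** There is an absolute constant $C$ such that
$$\Lambda_k\le\begin{cases}1+C\,(Q_k(R)+1/k)&\text{for every covering problem},\\ 1+C\,(Q_k(R)+H_k/k)&\text{for every MTS}.\end{cases}$$
The bound is attained in expectation by $K_G$, for a random set $G$ that depends only on $k$, $R$, and the class. If $k+1\ge\ln R$, then $G$ is deterministic.

*Proof.* We may assume $R>1$. Take $M=R$ in Lemma 4.

If $\theta\le e$, we use part (a). Since $m\ge(k+1)/3$, we have $M^{1/m}\le\theta^3=1+O(\theta-1)$. Moreover, $\theta-1\le3Q_k(R)$, and $1/s$ is $O(1/k)$ or $O(H_k/k)$ according to the class.

If $\theta>e$, we use part (b). Here $h\ge1$ and $\theta-1\ge\theta/2$, so $\theta/h\le6Q_k(R)$. ∎

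Choosing $M=R/V$ instead removes the dependence on $R$.

**Theorem 3.** Suppose that every set of at most $k$ predictions in a hierarchical profile is useless. Then $R/V\le1+C/k$ for a covering problem and $R/V\le1+CH_k/k$ for an MTS, where $C$ is an absolute constant.

*Proof.* Put $M=R/V$, and assume $M>1$. Every single prediction is useless, so Lemma 4(b) with one level gives
$$M\le\frac{150\sqrt M}{\min\{1,\ln\sqrt M\}}.$$
Hence $M\le150^2$. Lemma 4(a) now gives
$$M\le(1+4/s)(150^{2/m}+120/s)=1+O(1/m+1/s).\qquad∎$$

### 3.3 Tightness of the bounds

We first show that the term $Q_k(R)$ is necessary for every problem once fees are allowed.

**Theorem 4.** Every problem with fees satisfies $\Lambda_k\ge1+Q_k(R)$.

*Proof.* Assume $R>1$, and choose any $1<z_1<\dots<z_{n+1}=R$. Define $\eta_1>\dots>\eta_{n+1}=0$ by $z_i=(R+\eta_i)/(1+\eta_i)$, and let
$$\Theta_i=\{(I,f):f\ge\eta_i\,\mathrm{OPT}(I)\}.$$
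Every algorithm has $c_i(A)=(r(A)+\eta_i)/(1+\eta_i)$. Thus (1) becomes $V(K)=\sum_ip_iz_{\nu(i)}$. Choose the accuracies so that $p_i$ is proportional to $1/z_i$. Then
$$\frac{V(K)}V=\frac1{n+1}\sum_{i=1}^{n+1}\frac{z_{\nu(i)}}{z_i}.\tag{5}$$
Since $\Lambda_k$ is a supremum, continuity lets us also use $z_1=1$.

First take $n=k+1$ and $z_i=\theta^{i-1}$. Some level is omitted from $K$, so (5) is at least $1+(\theta-1)/(k+2)$.

Next take $n+1=N$ and $z_i=R^{i/N}$. The fibers of $\nu$ divide $[N]$ into at most $k+1$ intervals, of lengths $N_1,\dots,N_{k+1}\ge0$. By convexity,
$$\frac{V(K)}V=\frac{\sum_l(R^{N_l/N}-1)}{N(R^{1/N}-1)}\ge\frac{(k+1)(\theta-1)}{N(R^{1/N}-1)}\ \xrightarrow{N\to\infty}\ \frac{\theta-1}{\ln\theta}\ge1+\frac{\theta-1}{2+\ln\theta}.$$
The last inequality is $e^y-1\ge y+y^2/2$ with $y=\ln\theta$. The larger of the two lower bounds is $1+Q_k(R)$. ∎

The same elementary inequality gives $Q_k(R)\ge(\ln R)/(2k+2)$. Consequently, $\Lambda_k-1=\Theta(Q_k(R))$ for every covering problem with fees and $R\ge4/3$, uniformly in $k$ and $R$.

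For metrical task systems, the additional logarithm is also necessary. In the *two-path problem*, a server starts at the origin of the real line. Request $t$ is a pair $\{x_t,-y_t\}$, where $(x_t)$ and $(y_t)$ are positive and nondecreasing. The server must move to one of the two points and pays the distance traveled. This is an MTS, and a special case of layered graph traversal of width two [PY91].

**Theorem 5.** The two-path problem has $R\le11$ and $\Lambda_k\ge1+H_k/(24k)$. Hence $\Lambda_k-1=\Theta(H_k/k)$.

Finally, some assumption on the problem is indispensable.

**Theorem 6.** For all $k\ge1$, $R>1$, and $\varepsilon>0$, there is a problem with competitive ratio $R$ and a hierarchical profile of $k+1$ predictions such that any $k$ of them are useless, yet $V\le1+\varepsilon$.

The proofs of these two theorems are given in Appendix A.

## 4 Application: Ski rental problem

In this section, we examine how much useless predictions can achieve together in ski rental. The instance is the number $\tau\ge1$ of skiing days. Renting costs $1$ per day, and buying costs an integer $B\ge2$. Buying on day $t$ costs $\tau$ if $\tau<t$ and $t-1+B$ otherwise, while $\mathrm{OPT}=\min\{\tau,B\}$. The consistent sets may be arbitrary.

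Put $q=1-1/B$. The competitive ratio is $R=1/(1-q^B)\ge4/3$. It is attained by buying on day $t\in[B]$ with probability $f^*_t=Rq^{B-t}/B$, which has ratio exactly $R$ on every instance [KMMO94]. We measure the benefit of a profile by its *gain*
$$\gamma=\frac{R-V}{R-1}\in[0,1].$$

### 4.1 A family of hard distributions

We modify the classical hard distribution from day $B$ onward. Put
$$\pi_\tau=\frac{\tau Rq^{\tau-1}}{B^2}\quad(\tau<B),\qquad\kappa=Rq^{B-1}=\frac{B}{B-1}(R-1).$$
For a positive integer random variable $Y$, let $d_Y$ give mass $\pi_\tau$ to each $\tau<B$, and distribute mass $\kappa$ according to the law of $B-1+Y$. For $v\in\{0,1,\dots,\infty\}$, put
$$\phi_v(y)=\min\{y,v\}+B\cdot\mathbf 1[y>v].$$

**Lemma 5.** The measure $d_Y$ is a probability distribution. Under it, buying on a day $t\le B$ has expected ratio $R$. Buying on day $B+v$ has expected ratio $R-\kappa+\kappa\,\mathbb E[\phi_v(Y)]/B$.

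*Proof.* Let $X_t=\sum_{\tau\ge t}d_Y(\tau)/\min\{\tau,B\}$. Backward induction gives $X_t=Rq^{t-1}/B$ for $t\le B$. The total mass is $\sum_{t\le B}X_t=R(1-q^B)=1$. Buying on day $t\le B$ has expected ratio $\sum_{l<t}X_l+BX_t=R$.

Postponing the purchase from day $B$ to day $B+v$ does not affect instances $\tau<B$. On the instance $B-1+y$, it changes the ratio by $\phi_v(y)/B-1$. ∎

We also need a necessary condition for one prediction to be useless.

**Lemma 6.** Let $(\Theta,\delta)$ be useless, and put $u=\min\{B,(\sup\Theta-B+1)_+\}$. Then
$$\delta\ge\bar\delta:=\sum_{\tau<B,\ \tau\notin\Theta}\pi_\tau+\kappa\Big(1-\frac uB\Big).$$

*Proof.* Extend the cost and the ratio $\rho_f$ linearly to signed vectors $f$ of purchase probabilities. Suppose $f$ is supported on $[B]$. Then $\rho_f$ is constant on $\tau\ge B$, and the cost paid on day $\tau\in[B]$ is $Bf_\tau+\sum_{t>\tau}f_t$. This system is triangular, so we can prescribe $\rho_f$ freely on $[B]$. Choose
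$$\rho_f(\tau)=\mathbf 1[\tau\notin\Theta]-\bar\delta\quad(\tau<B),\qquad\rho_f(B)=1-u/B-\bar\delta.$$
This function has mean zero under $d_Y$ with $Y\equiv1$. By Lemma 5, the mean also equals $R\sum_tf_t$, so $\sum_tf_t=0$.

If $u<B$, subtract $1$ from $f_B$ and add $1$ to $f_{B+u}$. The ratio at $B-1+y$ then becomes $(\phi_u(y)-u)/B-\bar\delta$. This is at most $-\bar\delta$ for $y\le u$. For $y>u$ it equals $1-\bar\delta$, and these instances lie outside $\Theta$.

Whether or not $u<B$, we now have $\rho_f(\tau)\le\mathbf 1[\tau\notin\Theta]-\bar\delta$ for all $\tau$. The entries of $f$ sum to zero, and its negative entries lie in $[B]$, where $f^*$ is positive. Thus $f^*+\eta f$ is an algorithm for small $\eta>0$. Its DRCR is at most $R+\eta(\delta-\bar\delta)$, so uselessness implies $\delta\ge\bar\delta$. ∎

### 4.2 The joint value of useless predictions

**Theorem 7.** Consider ski rental with hierarchical predictions.

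(a) If every single prediction is useless, then $\gamma\le1/2$. For every $B\ge2$, some profile of nested intervals attains equality.

(b) If every set of at most $k$ predictions is useless, then $\gamma=O(1/k)$, uniformly in $B$. For every $B\ge2k+2$, some such profile of nested intervals has $\gamma\ge1/(2k+1)$.

*Proof.* We begin with the upper bounds. The one in (b) follows from Theorem 3, because ski rental is a covering problem and $R/(R-1)\le4$.

For (a), let $u_1\le\dots\le u_n$ be the values of $u$ in Lemma 6 for $\Theta_1,\dots,\Theta_n$. Draw $W$ uniformly from $[B]$. If $W\le u_n$, take the least $i$ with $W\le u_i$, and choose $Y\ge u_i$ with $B-1+Y\in\Theta_i$. Otherwise, put $Y=W$.

The sets are nested, so $\Pr[B-1+Y\in\Theta_i]\ge u_i/B$ for all $i$. By Lemma 6, $d_Y$ satisfies every prediction. Also, $\phi_v$ is nondecreasing and $Y\ge W$, so $\phi_v(Y)\ge\phi_v(W)\ge W$. Lemma 5 therefore gives
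$$V\ge R-\kappa+\kappa\,\frac{B+1}{2B}=R-\frac{R-1}2.$$

We next construct the profiles for both lower bounds. Let $\sigma(x)=(1-x/k)^k$ for $x\in[0,k]$, and take
$$\Theta_u=[1,B-1+u],\qquad\delta_u=\kappa\,\sigma(u/B)\qquad(u\in[kB]).$$

Consider any levels $u_1<\dots<u_j$ with $j\le k$. Put $u_0=0$ and $x_i=u_i/B$. Let $Y=u_i$ with probability $\sigma(x_{i-1})-\sigma(x_i)$ for $i\in[j]$, and let $Y=u_j+B$ otherwise. Then $d_Y$ satisfies these $j$ predictions. By Lemma 5, they are useless if $\mathbb E[\phi_v(Y)]\ge B$ for all $v$.

As a function of $v$, this expectation can decrease only when $v$ reaches a value of $Y$. It takes the same value at $u_j+B$ as at $u_j$. So it suffices to check $v=u_i$ for $0\le i\le j$.

Put $\Delta_l=x_l-x_{l-1}$ and $P_l=\prod_{l'\le l}(1-\Delta_{l'})_+$, with $P_0=1$. We have $P_l\le\sigma(x_l)$. This is trivial if a factor vanishes, and otherwise follows from the AM–GM inequality after padding the product with $k-l$ ones. Moreover, $\Delta_lP_{l-1}\ge P_{l-1}-P_l$. Hence
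$$\frac{\mathbb E[\phi_{u_i}(Y)]}B=\sum_{l\le i}\Delta_l\,\sigma(x_{l-1})+\sigma(x_i)\ge\sum_{l\le i}(P_{l-1}-P_l)+P_i=1.$$
Thus every set of at most $k$ predictions is useless.

Under the full profile, buy on day $(k+1)B$. This algorithm has $c_u=1+(u-1)/B$ for $u\in[kB]$, and $\delta_{kB}=0$. Theorem 1 and summation by parts give
$$V-1\le\frac\kappa B\sum_{u=1}^{kB-1}\sigma(u/B).$$
For $k=1$, the right-hand side equals $\kappa(B-1)/(2B)=(R-1)/2$, which completes (a). In general, it is at most
$$\kappa\int_0^k\sigma(x)\,dx=(R-1)\cdot\frac B{B-1}\cdot\frac k{k+1}.$$
For $B\ge2k+2$, this is at most $(R-1)\cdot2k/(2k+1)$, which completes (b). ∎

In particular, no fixed $k$ allows one to decide, for all $B$, whether a hierarchy is useless by testing its predictions $k$ at a time. Such a test does, however, overlook a gain of only $O(1/k)$.

## 5 Conclusion

We determined, up to absolute constants, the worst-case loss from keeping $k$ levels of a hierarchical prediction. When $R$ is constant, a relative loss of $\varepsilon$ requires $\Theta(1/\varepsilon)$ levels in the worst case for covering problems and $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ levels for metrical task systems. These levels can be fixed in advance. For ski rental, individually useless levels can together remove half of the excess ratio, so falling short of the critical accuracy is not a reason to discard a prediction.

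We have not optimized the constants in Theorems 2 and 3, and the exact gain in Theorem 7(b) remains open for $k\ge2$. In addition, $\Lambda_k$ measures the guarantee that the retained predictions support. One could instead design the algorithm from $k$ levels and evaluate it under the full profile. Our upper bounds and the examples of Theorems 6 and 7 carry over to that measure when ties between optimal algorithms are broken adversarially. The proofs of Theorems 4 and 5 do not.

## A Deferred proofs

### A.1 Proof of Theorem 5

Let $A$ always choose the right point, and let $A^\circ$ always choose the left point. On every instance, one of them is optimal. The algorithm $A_0$ of Lemma 1 has ratio at most $\min\{5\rho_A,11\rho_{A^\circ}\}$, so $R\le11$. Theorem 2 then gives $\Lambda_k-1=O(H_k/k)$. It remains to prove the lower bound.

**Instances.** Fix a positive integer $N$. Let $X=\{1+i/N:i=0,1,\dots\}$, and let $X_j=X\cap[2^{j-1},2^j)$ for $j\in[k]$. For $x\in X$, define two instances:

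- $I^-_x$ consists of the requests $\{x',-1\}$ for $x'\in X\cap[1,x]$, in increasing order;
- $I^+_x$ consists of $I^-_x$ followed by $\{x,-3x\}$.

Their optimal costs are $1$ and $x$, respectively. Thus $\rho_A(I^-_x)=x$ and $\rho_A(I^+_x)=1$.

Put $w_j=1/(2j^2H_k)$ and $W_j=\sum_{l=j}^kw_l$. Then $\sum_jW_j=\sum_jjw_j=1/2$. Call a distribution *balanced* if it has the following properties:

- for each $j\in[k]$, it gives total mass $2^{-j}w_j$ to $\{I^-_x:x\in X_j\}$;
- all remaining mass is on instances $I^+_x$, with mass at least $W_j$ on $I^+_{2^j}$ for each $j\in[k]$.

Balanced distributions exist, since the prescribed masses sum to at most $3/4$.

**The algorithm $A$ is optimal under every balanced distribution.** It suffices to compare $A$ with a deterministic algorithm. Let $\xi$ be the first $x$ at which this algorithm serves the request $\{x,-1\}$ of the common prefix at $-1$, with $\xi=\infty$ if there is none. The algorithm can improve on $A$ only on instances $I^-_x$ with $x\ge\xi$. If $\xi\ge2^k$, it therefore gains nothing.

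If $\xi\in X_j$, it gains at most $\sum_{l\ge j}2^{-l}w_l\cdot2^l=W_j$ in expected ratio. On $I^+_{2^j}$, however, it first reaches a point at least $\xi-1$, then moves to $-1$, and finally reaches $2^j$ or $-3\cdot2^j$. Its cost is at least
$$(\xi-1)+\xi+(2^j+1)=2^j+2\xi\ge2^{j+1}.$$
Its ratio on this instance is thus at least $2$, which loses at least $W_j$ in expectation. This proves the claim.

**The profile.** Fix a balanced distribution $d$ that is uniform on $\{I^-_x:x\in X_j\}$ for each $j$. For every $x\in X\cap[1,2^k)$, include the prediction
$$\Theta_x=\{I^+_{x'}:x'\in X\}\cup\{I^-_{x'}:x'\in X,\ x'\le x\},\qquad\delta_x=1-d(\Theta_x).$$
The consistency of $A$ on $\Theta_x$ is $x$, and the last prediction has $\delta_x=0$. By Theorem 1,
$$V\le\mu:=\mathbb E_d[\rho_A]\le1+\sum_jw_j\le\frac32.$$

**Pruning.** Let $K$ be a set of at most $k$ levels, and put $k_j=|K\cap X_j|$. For each $x\in X_j$, move the mass of $I^-_x$ to $I^-_{x'}$, where $x'$ is the least element of $(K\cap X_j)\cup\{\max X_j\}$ that is at least $x$. The resulting distribution $d'$ is balanced and satisfies the predictions in $K$. Hence $V(K)\ge\mathbb E_{d'}[\rho_A]$.

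This operation divides the $N2^{j-1}$ points of $X_j$ into at most $k_j+1$ runs. A run of $\ell$ points has total displacement $\ell(\ell-1)/(2N)$. By convexity, the average displacement in $X_j$ is at least $2^{j-2}/(k_j+1)-1/(2N)$. Since $\sum_j(k_j+1)\le2k$, the Cauchy–Schwarz inequality gives
$$V(K)-\mu+\frac1{2N}\ \ge\ \sum_{j=1}^k\frac{w_j}{4(k_j+1)}\ \ge\ \frac{\big(\sum_j\sqrt{w_j}\big)^2}{8k}\ =\ \frac{H_k}{16k}.$$
Using $V\le\mu\le3/2$ and letting $N\to\infty$, we obtain $\Lambda_k\ge1+H_k/(24k)$. ∎

### A.2 Proof of Theorem 6

Put $\eta=\varepsilon/(k+2)$, and choose $N\ge\max\{2,2R/\eta\}$. The instances are the pairs $(i,b)\in[k+2]\times\{0,1\}$. Before seeing the instance, the algorithm irrevocably takes one of the following actions.

- The *safe* action costs $R$ on every instance.
- The *risky* action costs $1+\eta N^{i-1}$ on $(i,b)$.
- A *guess* of the instance costs $1$ if it is correct and $\infty$ otherwise.

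Thus $\mathrm{OPT}=1$ on every instance. For $i\in[k+1]$, let $\Theta_i=[i]\times\{0,1\}$ and $\delta_i=N^{-i}$. Since $p_i\le N^{1-i}$ for all $i\in[k+2]$, the risky action gives
$$V\le1+(k+2)\eta=1+\varepsilon.$$

Now suppose that $K$ omits a level $i\in[k+1]$. An algorithm that guesses with positive probability has infinite consistencies, because $\Theta_1$ contains two instances. The sum in (1) for the risky action is at least
$$p_i\,\eta N^i\ge\eta N/2\ge R.$$
The safe action has constant ratio, so the DRCR of a mixture of the safe and risky actions is the corresponding average of their DRCRs. Hence $V(K)=R$. The case $K=\emptyset$ shows that the competitive ratio of the problem is $R$. ∎
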